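# A Short Proof of the Lagrangian Bound for the Combinatorial Integral Approximation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the *combinatorial integral approximation problem* (CIAP) with one binary control on an arbitrary time grid, where any subset of the variables is fixed by branching and no further combinatorial constraints are imposed. Jung, Reinelt and Sager expressed the value of its Lagrangian relaxation as a maximum of weighted interval sums, attained with at most two nonzero multipliers. Their proof decomposes arbitrary multipliers into overlapping phases. We replace this decomposition by one explicit fractional control, which bounds the Lagrangian function for all multipliers at once. The proof is self-contained and uses no duality theorem.

**Keywords:** optimal control, integer programming, Lagrangian relaxation, Lipschitz envelope

## 1 Introduction

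Mixed-integer optimal control problems are often treated by computing a relaxed control and then rounding it. Sager, Jung and Kirches [8] formulated the rounding step as a mixed-integer linear program, the CIAP, and solved it by branch and bound. Jung, Reinelt and Sager [6] studied the Lagrangian relaxation at the nodes of the branching tree. Their main result, Proposition 4, gives its value and optimal multipliers for one control and arbitrary branching decisions.

The difficulty is to show that no other multipliers do better. In [6] the inner minimization is solved, the multipliers are replaced by tail sums, and these are split into phases according to three rules. A budget inequality then bounds the total contribution of the phases. This is the only proof of the proposition known to us. Our numbering and comparisons refer to the 2012 preprint; we have not had access to the full text of the journal version or of Jung's thesis [5].

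We avoid all of these steps by writing down a fractional control whose error equals the claimed value. The device is classical. It is the envelope formula of McShane's Lipschitz extension [7], here for an asymmetric distance. In graph terms it is the construction of a potential from extremal path lengths [9, Section 8.2]. Ubhaya [10] used envelopes for best uniform approximation by monotone functions.

The closest argument we know is due to del Barrio, Inouzhe and Matrán [2, Theorem 3.3]. They obtain an analogous formula for approximating a monotone function by Lipschitz functions with prescribed end values. They average two envelopes, truncate the average to meet the boundary conditions, and estimate the error in three cases. Here the initial condition is built into a single envelope, so that neither averaging nor truncation is needed. Our contribution is this short route to the result of [6]. The proof also shows that the Lagrangian and LP bounds coincide, which is an instance of Geoffrion's integrality property [3]. One could alternatively combine that property with Hoffman's circulation theorem [4], but none of the results cited here is used below.

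Section 2 states the problem. Section 3 contains the proof and then treats branching forward in time, also for several controls. Section 4 concludes.

## 2 Problem formulation

Let $n\ge1$ and $I=\{0,\dots,n-1\}$. We are given step lengths $\Delta t_i>0$ and relaxed control values $q_i\in[0,1]$ for $i\in I$. A node of the branching tree prescribes values $\hat p_i\in\{0,1\}$ on an arbitrary subset $F\subseteq I$. Its feasible set and the convex hull of that set are

$$
\Omega=\{p\in\{0,1\}^n : p_i=\hat p_i \text{ for } i\in F\},\qquad
\operatorname{conv}\Omega=\{p\in[0,1]^n : p_i=\hat p_i \text{ for } i\in F\}.
$$

The accumulated deviations of a control $p$ are

$$
s_k(p)=\sum_{i=0}^{k-1}(p_i-q_i)\Delta t_i,\qquad k=0,\dots,n.
$$

Empty sums are zero throughout. The CIAP at this node is

$$
\min_{\eta\in\mathbb R,\ p\in\Omega}\ \eta
\qquad\text{s.t.}\qquad
s_{i+1}(p)\le\eta,\quad -s_{i+1}(p)\le\eta,\quad i\in I,
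\tag{CIAP}
$$

and its LP relaxation has the value

$$
z_{LP}=\min_{p\in\operatorname{conv}\Omega}\ \max_{0\le k\le n}|s_k(p)|.
$$

## 3 Analysis of the Lagrangian relaxation

We move the two families of inequalities into the objective with multipliers $\lambda_i\ge0$ and $\mu_i\ge0$, respectively. The free variable $\eta$ then has the coefficient $1-\sum_i(\lambda_i+\mu_i)$, which must vanish for the minimum to be finite. This gives the problem studied in [6].

**Definition 1.** *Let $\Lambda=\{(\lambda,\mu)\ge0:\sum_{i\in I}(\lambda_i+\mu_i)=1\}$. The value of the Lagrangian relaxation is*

$$
z_{LR}=\max_{(\lambda,\mu)\in\Lambda}\ \min_{p\in\Omega}L(\lambda,\mu,p),
\qquad
L(\lambda,\mu,p)=\sum_{i\in I}(\lambda_i-\mu_i)\,s_{i+1}(p).
$$

Since $L$ is affine in the control, all $(\lambda,\mu)\in\Lambda$ and $p\in\operatorname{conv}\Omega$ satisfy

$$
\min_{p'\in\Omega}L(\lambda,\mu,p')\le L(\lambda,\mu,p)\le\max_k|s_k(p)|.
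$$

Hence

$$
z_{LR}\le z_{LP}. \tag{1}
$$

### 3.1 One-dimensional case

#### 3.1.1 Root node

The case $F=\emptyset$ shows the pattern of the argument. The multipliers $\lambda_0=\mu_0=\frac12$ give $z_{LR}\ge0$, and the fractional control $p=q$ gives $z_{LP}\le0$. By (1) both values are zero, which is Proposition 3 of [6]. At a general node we need a substitute for $p=q$.

#### 3.1.2 Branching constraints

**Definition 2.** *Let $a_i\le b_i$ be the smallest and the largest value of $(p_i-q_i)\Delta t_i$ on $\Omega$, that is,*

$$
\begin{aligned}
&a_i=b_i=(\hat p_i-q_i)\Delta t_i &&\text{for } i\in F,\\
&a_i=-q_i\Delta t_i,\quad b_i=(1-q_i)\Delta t_i &&\text{for } i\notin F.
\end{aligned}
$$

*The interval sums are $v_{i,j}=\sum_{l=i}^{j}a_l$ and $\bar v_{i,j}=\sum_{l=i}^{j}b_l$.*

**Theorem 3** (Jung, Reinelt and Sager). *Let $M$ be the largest of the values in the following table, in which unlisted multipliers are zero.*

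| Row | Value | Indices | Multipliers |
|---|---|---|---|
| 1 | $0$ | | $\lambda_0=\mu_0=\frac12$ |
| 2 | $v_{0,j}$ | $0\le j<n$ | $\lambda_j=1$ |
| 3 | $-\bar v_{0,j}$ | $0\le j<n$ | $\mu_j=1$ |
| 4 | $\frac12v_{i,j}$ | $1\le i\le j<n$ | $\mu_{i-1}=\lambda_j=\frac12$ |
| 5 | $-\frac12\bar v_{i,j}$ | $1\le i\le j<n$ | $\lambda_{i-1}=\mu_j=\frac12$ |

*Then $z_{LR}=z_{LP}=M$, and the multipliers of any entry with value $M$ are optimal.*

*Proof.* We first evaluate the listed multipliers and then construct a fractional control with error at most $M$.

For the listed multipliers, $L$ equals $0$ in row 1, $\pm s_{j+1}(p)$ in rows 2 and 3, and $\pm\frac12(s_{j+1}(p)-s_i(p))$ in rows 4 and 5. On $\Omega$ the summands $(p_l-q_l)\Delta t_l$ range independently over $\{a_l,b_l\}$, so the minimum of $L$ is the listed value. Thus $M\le z_{LR}$. By (1) it remains to show $z_{LP}\le M$.

Set $r_0=0$ and $r_1=\dots=r_n=M$. For $0\le j,k\le n$ let

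$$
d(j,k)=
\begin{cases}
v_{j,k-1}, & j\le k,\\
-\bar v_{k,j-1}, & j>k,
\end{cases}
$$

which is the least possible value of $s_k(p)-s_j(p)$. The definition of $M$ says that

$$
d(j,k)\le r_j+r_k\qquad\text{for all } j,k. \tag{2}
$$

Here row 1 covers $j=k$, rows 2 and 3 cover the pairs with exactly one index zero, and rows 4 and 5 cover the rest. Now define

$$
y_k=\max_{0\le j\le n}\bigl(d(j,k)-r_j\bigr),\qquad k=0,\dots,n. \tag{3}
$$

The term $j=k$ gives $y_k\ge-r_k$, and (2) gives $y_k\le r_k$. Hence $y_0=0$ and $|y_k|\le M$ for all $k$.

When $k$ is replaced by $k+1$, the $j$-th term in (3) changes by $a_k$ if $j\le k$ and by $b_k$ if $j>k$. As every term changes by an amount in $[a_k,b_k]$, so does the maximum:

$$
a_k\le y_{k+1}-y_k\le b_k,\qquad k\in I.
$$

By Definition 2, the control $p_k=q_k+(y_{k+1}-y_k)/\Delta t_k$ therefore lies in $\operatorname{conv}\Omega$. Its deviations telescope to $s_k(p)=y_k$, so $z_{LP}\le M$. ∎

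**Remark 4.** Allowing $i=0$ in the values of rows 4 and 5, as [6] does, leaves $M$ unchanged because $\frac12x\le\max\{0,x\}$. The theorem differs from the printed Proposition 4 in two further details, both of which are necessary.

1. The value $0$ is listed explicitly, which amounts to admitting empty intervals in [6]. For $n=1$, $F=\emptyset$ and $q_0=\frac12$, all other values are negative, whereas $z_{LR}=0$.

2. The left multiplier of an interval $[i,j]$ has index $i-1$ rather than $i$. Take $n=2$, unit steps, $q=(1,0)$, $F=\{1\}$ and $\hat p_1=1$. The unique largest value is $\frac12v_{1,1}=\frac12$. It is attained by $\mu_0=\lambda_1=\frac12$, while $\mu_1=\lambda_1=\frac12$ gives $0$.

**Remark 5.** The value $M$ can be computed with $\mathcal O(n)$ arithmetic operations by Kadane's maximum subarray recursion [1]. Indeed, $e_j=\max_{0\le i\le j}v_{i,j}$ satisfies $e_0=a_0$ and $e_j=a_j+\max\{0,e_{j-1}\}$. The sums $-\bar v_{i,j}$ are handled in the same way, and rows 2 and 3 are prefix sums.

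### 3.2 Forward branching and multiple controls with SOS1 constraint

The remaining formulas for $z_{LR}$ in [6] concern branching forward in time, and they follow directly from (1). For controls indexed by $c=1,\dots,n_\omega$, the quantities $p$, $\hat p$, $q$, $s$, $\lambda$ and $\mu$ carry the additional index $c$. The sums in Definition 1 and the maximum in $z_{LP}$ then also run over $c$. If $n_\omega>1$, we add the special ordered set (SOS1) constraint $\sum_c p_{c,i}=1$, $i\in I$, to $\Omega$ and assume that $q$ and $\hat p$ satisfy it. The set $\operatorname{conv}\Omega$ is then a product of points and simplices, and the derivation of (1) is unchanged.

**Proposition 6.** *In this setting let $n_\omega\ge1$ and $F=\{0,\dots,m-1\}$ with $0\le m\le n$. Then*

$$
z_{LR}=z_{LP}=\max_{c,\ 0\le k\le m}|s_{c,k}(\hat p)|.
$$

*Proof.* Call the right-hand side $D$; it depends only on the fixed values. Extend $\hat p$ by $q$ outside $F$. This control lies in $\operatorname{conv}\Omega$, and its deviations are constant for $k\ge m$. Hence $z_{LP}\le D$.

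If $D>0$, put multiplier $1$ on a constraint $\pm s_{c,k}(p)\le\eta$ with $k\le m$ whose left-hand side equals $D$. If $D=0$, take $\lambda_{1,0}=\mu_{1,0}=\frac12$. In both cases $L=D$ on $\Omega$, so $z_{LR}\ge D$, and (1) completes the proof. ∎

For $n_\omega>1$ this is Proposition 6 of [6]. For $n_\omega=1$ and $m\ge1$, the number $D$ occurs in row 2 or 3 of the table. Rows 4 and 5 can then be dropped, which gives Lemma 5 of [6].

## 4 Conclusions

For one control and arbitrary branching decisions, the envelope (3) yields an optimal fractional control. This one control certifies the optimality of the multipliers of Jung, Reinelt and Sager, so general multipliers never have to be decomposed. Under forward branching, with or without the SOS1 constraint, it suffices to continue the fixed decisions by the relaxed control. Like the original formulas, these statements assume that there are no additional combinatorial constraints, such as limits on the number of switches.

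## References

[1] J. Bentley, *Programming pearls: Algorithm design techniques*, Communications of the ACM 27(9) (1984), pp. 865–873.

[2] E. del Barrio, H. Inouzhe, and C. Matrán, *Box-constrained monotone $L_\infty$-approximations to Lipschitz regularizations, with applications to robust testing*, arXiv:1903.08573 (2019).

[3] A.M. Geoffrion, *Lagrangean relaxation for integer programming*, Mathematical Programming Study 2 (1974), pp. 82–114.

[4] A.J. Hoffman, *Some recent applications of the theory of linear inequalities to extremal combinatorial analysis*, Proceedings of Symposia in Applied Mathematics 10 (1960), pp. 113–127.

[5] M. Jung, *Relaxations and Approximations for Mixed-Integer Optimal Control*, Dissertation, Universität Heidelberg, 2013.

[6] M. Jung, G. Reinelt, and S. Sager, *The Lagrangian relaxation for the combinatorial integral approximation problem*, preprint, Optimization Online, 13 February 2012; journal version in Optimization Methods and Software 30 (2015), pp. 54–80.

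[7] E.J. McShane, *Extension of range of functions*, Bulletin of the American Mathematical Society 40 (1934), pp. 837–842.

[8] S. Sager, M. Jung, and C. Kirches, *Combinatorial integral approximation*, Mathematical Methods of Operations Research 73 (2011), pp. 363–380.

[9] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.

[10] V.A. Ubhaya, *Isotone optimization I*, Journal of Approximation Theory 12 (1974), pp. 146–159.
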